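# The limiting optimal value of Gaussian nonconvex quadratic programs with proportionally many inequality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study random quadratically constrained quadratic programs (QCQPs) with $n$ variables, a ball constraint, and $\alpha n$ Gaussian inequality constraints having a common right-hand side. For almost all values of the density $\alpha>0$, the right-hand side and the radius, we prove that the global optimal value divided by $n$ converges. We identify the limit by a variational formula, which also decides feasibility. The result covers diagonal QCQPs, with each variable restricted to a given closed set, and general QCQPs over the ball. The main step is a Parisi-type formula for Gaussian constraints with smooth convex penalties and an arbitrary finite distribution of coordinates. For diagonal QCQPs over the ball with a positive right-hand side, we also show that the Shor relaxation has a gap of order $n$ at every density.

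**Keywords:** quadratically constrained quadratic programming, random instances, semidefinite relaxation, Parisi formula.

## 1 Introduction

We consider the QCQP

$$
\begin{aligned}
\mathrm{OPT}:=\min\quad & x^TA_0x+2a_0^Tx\\
\text{s.t.}\quad & x^TA_ix+2a_i^Tx\le b\sqrt n\qquad \forall\, i=1,\dots,m\\
& x^Tx\le\rho^2n,\qquad x\in\Omega^n,
\end{aligned}\tag{1}
$$

where $\Omega\subseteq\mathbb R$ is closed and has at least two points. We set $\mathrm{OPT}=+\infty$ if (1) is infeasible. Typical choices of $\Omega$ are $\mathbb R$, an interval, and $\{0,1\}$. The problem is *diagonal* if every $A_i$ is diagonal, and it is NP-hard even then. For $\Omega=\mathbb R$, the Shor relaxation replaces $xx^T$ by a matrix $X\succeq xx^T$. We denote its value by $\mathrm{SDP}$.

### 1.1 Exactness under data randomness

Burer and Ye [3] asked whether randomness makes the global optimum of a QCQP accessible. They stated that the Shor relaxation of certain random QCQPs is exact even when $m$ grows polynomially in $n$. They withdrew this statement in [4] and proved exactness instead for a class of random diagonal QCQPs with $m$ fixed. Wang and Kılınç-Karzan [16] proved exactness for a non-diagonal Gaussian model, also with $m$ fixed.

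When $m$ is proportional to $n$, the optimum cannot in general be found this way. Proposition 3 shows that the diagonal relaxation can miss it by order $n$, however small the ratio $m/n$. We therefore determine $\mathrm{OPT}$ directly. Our result concerns the value, and we do not give an algorithm for finding a minimizer.

### 1.2 Optimal values under data randomness

As the separable formulation in [4] makes clear, a diagonal QCQP imposes linear constraints on $n$ points of the parabola $\{(x^2,2x)\}$. It is thus a perceptron model with an unusual, non-centered spin space.

For such problems, Gordon's inequality [7] gives a bound that is sharp under convexity [15]. Montanari and Subag [10] give bounds on the feasibility threshold of random Gaussian equations on a sphere, which do not match in general. Mourrat [11] proves a one-sided bound for the related bipartite spin glass. Recently, the free energies of the Ising and spherical perceptrons have been determined for general potentials [12, 6]. Our non-diagonal model is a quadratic analogue of the spherical one. The argument in [6], like that of [5], uses a convexity property of the particular spin distribution, and we know of no such property for the parabola.

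We take the convexity from the constraints instead. If violations are penalized by a convex function, the contribution of one constraint is a concave function of the overlaps between solutions (Lemma 3). Nothing is then required of the spins. To the best of our knowledge, the resulting formula (Theorem 2) is new, and even the existence of a limit for diagonal QCQPs was not known.

Several ingredients are borrowed:

- interpolation is due to Guerra [8], and the cavity scheme to Aizenman, Sims and Starr [1];
- we fix the distribution of the coordinates as Panchenko does in [14];
- the stochastic control representation is that of Auffinger and Chen [2];
- the final repair of violated constraints adapts a procedure of Kim and Roche [9];
- the use of hierarchical external fields to pin down overlaps is due to Mourrat [11].

Mourrat's estimate rests on Panchenko's ultrametricity theorem [13]. We prove the version that we need (Lemma 2) by integration by parts alone.

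### 1.3 Assumptions and basic setup

Let $m=\lfloor\alpha n\rfloor$, with $\alpha>0$, $b\in\mathbb R$ and $\rho>0$ fixed. The data $A_0,a_0,\dots,A_m,a_m$ are independent, and each $a_i$ is a standard Gaussian vector. We treat two models:

- **(D)** each $A_i$ is diagonal with i.i.d. standard Gaussian diagonal entries;
- **(G)** $\Omega=\mathbb R$, and each $A_i$ is symmetric with independent centered Gaussian entries, of variance $1/n$ off the diagonal and $2/n$ on it.

Model (D) with $\Omega=\mathbb R$ has the Gaussian data of the closing remark of [4], without the angle conditioning.

Let $g_i(x):=(x^TA_ix+2a_i^Tx)/\sqrt n$. Put $\phi(x)=(x^2,2x)$ and $\xi_2=0$ in (D), and $\phi(x)=2x$ and $\xi_2=1/8$ in (G). For a vector $x$, write $\phi(x)=(\phi(x_j))_{j\le n}$. In both models we may write

$$g_i(x)=\frac{\langle G_i,\phi(x)\rangle}{\sqrt n}+\frac{\sqrt{\xi_2}\,\langle G_i',\phi(x)\otimes\phi(x)\rangle}{n}\tag{2}$$

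with independent standard Gaussian arrays $G_i,G_i'$. Thus $g_i$ has covariance $\xi(R)$, where

$$\xi(q):=q+\xi_2q^2,\qquad R(x^1,x^2):=\langle\phi(x^1),\phi(x^2)\rangle/n .$$

We call $R$ the *overlap*.

**Hierarchical averages.** Let $0<\gamma_1<\dots<\gamma_K$, and let $H$ depend on independent random variables divided into levels $1,\dots,K$. Define

$$\mathcal A_K(H):=H,\qquad \mathcal A_{k-1}(H):=\gamma_k^{-1}\log\mathbb E_{\text{level }k}\,e^{\gamma_k\mathcal A_k(H)},\qquad \mathcal A(H):=\mathcal A_0(H).$$

The *tilted law* of $H$ gives level $k$ the conditional density $e^{\gamma_k(\mathcal A_k-\mathcal A_{k-1})}$. We write $E$ for the tilted expectation, $E_k$ for the tilted expectation given levels $1,\dots,k$, and $\mathbb E$ for the ordinary one.

A *path* is a sequence $0=t_0\le t_1\le\dots\le t_K$. Set $Z(t):=\sum_k\sqrt{t_k-t_{k-1}}\,z_k$, where $z_k$ is a standard Gaussian scalar or vector at level $k$.

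**The functional.** Take finitely many pairs $(\alpha_a,u_a)$. Here $\alpha_a>0$, and $u_a:\mathbb R\to\mathbb R$ is concave and $C^3$, with bounded derivatives of orders one to three. Put

$$\psi_a(t):=\mathcal A\big(u_a(Z(t))\big),\qquad p^a_k(t):=E\big[(E_k\,u_a'(Z(t)))^2\big],$$

using the tilted law of $u_a(Z(t))$. Note that $p_k^a$ is bounded and nondecreasing in $k$.

A *type* is a finitely supported probability measure $\mu$ with rational weights. Let $r:=\int|\phi|^2d\mu$. An *overlap path* is a path $q$ with $q_K=r$. It determines a path $h$ by

$$h_0:=0,\qquad h_k:=\xi'(q_k)\sum_a\alpha_a\,p^a_k(\xi(q))\quad(k\ge1).\tag{3}$$

Let $\theta=(K,\gamma,q,\lambda)$, where $\lambda:\operatorname{supp}\mu\to\mathbb R$ satisfies $\int\lambda\,d\mu=0$. Define

$$P(\mu,\theta):=\mathcal A\Big(\max_{x\in\operatorname{supp}\mu}\{\langle Z(h),\phi(x)\rangle+\lambda(x)\}\Big)+\sum_a\alpha_a\psi_a(\xi(q))-\tfrac12B(q,h),\tag{4}$$

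where $B(q,h):=\sum_k\gamma_k(q_kh_k-q_{k-1}h_{k-1})$.

For problem (1), let $\ell(z):=(1+z_+^4)^{1/4}-1$, a smooth convex substitute for $z_+$. Let $P_\kappa$ be (4) for the two pairs $(1,\ z\mapsto z)$ and $(\alpha,\ z\mapsto-\kappa\ell(z-b))$. Define

$$V_\kappa:=\sup_\mu\,\inf_\theta P_\kappa(\mu,\theta),\qquad v(\alpha,b,\rho):=-\lim_{\kappa\to\infty}V_\kappa,\tag{5}$$

where $\mu$ ranges over the types on $\Omega$ with $\int x^2d\mu\le\rho^2$.

**Theorem 1.** *In models (D) and (G), the limit in (5) exists, and $v$ takes values in $(-\infty,+\infty]$. The function $v$ is monotone in each argument, and hence continuous almost everywhere. At every continuity point $(\alpha,b,\rho)$:*

- *if $v<\infty$, then $\mathrm{OPT}/n\to v$ in probability;*
- *if $v=\infty$, then (1) is infeasible with probability tending to one.*

Below, $c$ and $C$ are positive constants independent of $n$ and $K$. "With high probability" means with probability tending to one as $n\to\infty$.

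## 2 Hierarchical averages

In this section and the next we take $\gamma_k=k/K$ unless stated otherwise, so that

$$B(q,h)=rh_K-\tfrac1K\textstyle\sum_{l<K}q_lh_l.$$

Level $K$ may also contain a *configuration* $x$ from a finite set, which is summed over rather than averaged. A *system* is a function $H$ of these variables that is Lipschitz in the Gaussian ones.

For $1\le l<K$, let $E^{(l)}$ refer to two copies of the tilted law that share levels $1,\dots,l$ and are conditionally independent given these levels. Superscripts $1,2$ label the copies, and $R=R(x^1,x^2)$. Define

$$\langle\Psi_l\rangle_H:=\frac1K\sum_{l=1}^{K-1}E^{(l)}\Psi_l .$$

### 2.1 Calculus

If two systems depend on disjoint sets of variables, then $\mathcal A$ is additive on their sum, and the tilted law is a product. Differentiating the recursion gives, at $w=0$,

$$\frac{d}{dw}\mathcal A_k(H+wW)=E_kW,\qquad \frac{d^2}{dw^2}\mathcal A_k(H+wW)=\sum_{j>k}\gamma_jE_k(E_jW-E_{j-1}W)^2.\tag{6}$$

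The second derivative is at least $\gamma_{k+1}\operatorname{Var}_kW$. In particular, $\mathcal A$ is convex, so $\mathcal A(H+W)\ge\mathcal A(H)+EW$.

The tilted density is $\exp(H-\frac1K\sum_{l=0}^{K-1}\mathcal A_l)$. For a standard Gaussian $z$ at level $k$, integration by parts therefore gives

$$E[z\Psi]=E\Big[\partial_z\Psi+\Psi\Big(\partial_zH-\frac1K\sum_{l=k}^{K-1}E_l\,\partial_zH\Big)\Big].\tag{7}$$

A *field* is a function $\zeta(x)=\sum_k\langle z_k,f_k(x)\rangle$, with $z_k$ standard Gaussian at level $k$. Its covariance at level $l$ is $\sum_{k\le l}\langle f_k(x^1),f_k(x^2)\rangle$.

Suppose $H$ depends on mutually independent fields $\zeta_i,\tilde\zeta_i$ only through the arguments $\sqrt s\,\zeta_i(x)+\sqrt{1-s}\,\tilde\zeta_i(x)$. Let $\partial_i$ denote differentiation in the $i$th argument. Let $\Delta_{i,l}$ be the level-$l$ covariance of $\zeta_i$ minus that of $\tilde\zeta_i$. Then (6) and (7) give

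$$\frac{d}{ds}\mathcal A(H)=\frac12\sum_i\Big(E\big[(\partial_i^2H+(\partial_iH)^2)\,\Delta_{i,K}(x,x)\big]-\big\langle\partial_iH^1\,\partial_iH^2\,\Delta_{i,l}(x^1,x^2)\big\rangle_H\Big).\tag{8}$$

**Lemma 1.** *Suppose $Ee^{16|W|}\le L$ under the tilted law of $H$. Then*

$$\langle|\Psi_l|\rangle_{H+W}^2\le L\langle\Psi_l^2\rangle_H,$$

*and the same holds with $H$ and $H+W$ exchanged.*

*Proof.* Let $W_k:=\mathcal A_k(H+W)-\mathcal A_k(H)$. Then $W_{k-1}=\gamma_k^{-1}\log E_{k-1}e^{\gamma_kW_k}$. Jensen's inequality gives $E_kW\le W_k\le\log E_ke^W$, and hence $Ee^{8|W_k|}\le Ee^{8|W|}$.

The log-density of the new two-copy law with respect to the old one is

$$\sum_k\gamma_k(W_k^1-W_{k-1}^1)+\sum_{k>l}\gamma_k(W^2_k-W^2_{k-1}).$$

After collecting terms, the absolute values of the coefficients sum to at most $4$. By convexity, the density has second moment at most $Ee^{8|W|}\le L$. Cauchy–Schwarz gives the first claim. It also shows that $e^{8|W|}$ has mean at most $L$ under $H+W$, so the argument applies in reverse. $\square$

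### 2.2 Pinning down the overlap

Assume now that $R(x,x)=r$ for every configuration. Given a system $H$, put $U_l:=\langle\phi(x),E_l\phi(x)\rangle/n$. The numbers

$$q_l:=EU_l=E|E_l\phi(x)|^2/n\qquad(1\le l\le K)$$

form an overlap path, which we call the *path of $H$*. For any overlap path $q$, set $D(H,q):=\langle(R-q_l)^2\rangle_H$.

The *perturbation* is the field $\sum_{k<K}\eta_k\langle z_k,\phi(x)\rangle$, built from new Gaussian vectors. The parameters $\eta_k$ are independent and uniform on $[1/K,2/K]$, and they are held fixed when $\mathcal A$ is computed. By (8), adding the perturbation changes $\mathcal A$ by at most $4rn/K$.

**Lemma 2.** *Let $H$ be the sum of the perturbation and a system that does not depend on $\eta$. Let $q$ be the path of $H$. Then*

$$\mathbb E_\eta D(H,q)\le 4r^2/K+o(1)$$

*as $n\to\infty$ with $K$ fixed, uniformly over such systems.*

*Proof.* Write $\phi=\phi(x)$, $L_k:=\langle z_k,\phi\rangle/n$ and $T_k:=r-\frac1K\sum_{l=k}^{K-1}U_l$. By (6) and (7),

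$$|\partial_{\eta_k}\mathcal A|=n\eta_k|ET_k|\le 4rn/K,\qquad \partial^2_{\eta_k}\mathcal A\ge n^2\operatorname{Var}(L_k)/K.$$

Integrating in $\eta_k$ yields $\mathbb E_\eta\operatorname{Var}(L_k)\le8rK/n$. Below, $o(1)$ denotes terms whose absolute value has $\eta$-average tending to zero.

Apply (7) to each coordinate of $z_k$, with $\Psi$ the matching coordinate of $(U_l-q_l)\phi/n$. This gives

$$o(1)=\operatorname{Cov}(L_k,U_l)=\eta_k\operatorname{Cov}(T_k,U_l)+\tfrac1nE\langle\phi,\nabla_{z_k}U_l\rangle.\tag{9}$$

If $k>l$, then $U_l$ does not depend on $z_k$, so $\operatorname{Cov}(T_k,U_l)=o(1)$. This also holds for $k=K$, since $T_K=r$.

Now $U_{l+1}=K(T_{l+2}-T_{l+1})$ for $l\le K-2$, so $\operatorname{Cov}(U_{l+1},U_l)=o(1)$. Hence

$$\operatorname{Var}U_l\le E(U_{l+1}-U_l)^2+o(1)\le\frac rnE|E_{l+1}\phi-E_l\phi|^2+o(1)=r(q_{l+1}-q_l)+o(1).$$

Together with $\operatorname{Var}U_{K-1}\le r^2$, this gives $\sum_{l<K}\operatorname{Var}U_l\le2r^2+o(1)$.

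Next take $k=l$ in (9). By (6), we have $\nabla_{z_l}\mathcal A_l=\eta_lE_l\phi$ and $\nabla^2_{z_l}\mathcal A_l\succeq\gamma_{l+1}\eta_l^2\operatorname{Cov}_l(\phi)$. The last term of (9) is therefore at least

$$\eta_l\gamma_{l+1}\,E[\phi^T\operatorname{Cov}_l(\phi)\phi]/n^2=\eta_l\gamma_{l+1}\,E^{(l)}(R-U_l^1)^2 .$$

Since $T_l=T_{l+1}-U_l/K$ and $\gamma_{l+1}\ge1/K$, we get $E^{(l)}(R-U_l^1)^2\le\operatorname{Var}U_l+o(1)$.

Finally, $U_l^1$ is the conditional mean of $R$ given the first copy. Thus $E^{(l)}(R-q_l)^2\le2\operatorname{Var}U_l+o(1)$, and we sum over $l$. $\square$

## 3 Penalized problems

In this section $\mu$ is a type on any set, $\phi:\operatorname{supp}\mu\to\mathbb R^d$ is any map, and $\xi_2\ge0$ is arbitrary. Let $S_n$ be the set of $n$-tuples with empirical distribution $\mu$. We consider only those $n$ for which $S_n\ne\emptyset$.

For each $a$, take $\lfloor\alpha_an\rfloor$ independent fields of the form (2), which we call *constraints of kind $a$*. If constraint $i$ has kind $a$, we write $u_i,\psi_i,p^i$ for $u_a,\psi_a,p^a$. Constraints are always placed at level 1.

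**Theorem 2.** *For concave functions $u_a$ as in Section 1.3,*

$$\frac1n\max_{x\in S_n}\sum_iu_i(g_i(x))\longrightarrow\inf_\theta P(\mu,\theta)$$

*in expectation and in probability. The right side remains an asymptotic upper bound if each $g_i(x)$ is replaced by $g_i(x)+\sigma_iz_i$. Here the $z_i$ are new independent standard Gaussians, and $\sigma_i$ depends only on the kind of $i$.*

The proof uses three more lemmas.

### 3.1 The contribution of one constraint

**Lemma 3.** *Fix a kind $a$ and an overlap path $q$. Put $h^a_0:=0$ and $h^a_k:=\xi'(q_k)p^a_k(\xi(q))$. Then every overlap path $\hat q$ satisfies*

$$\psi_a(\xi(\hat q))-\tfrac12B(\hat q,h^a)\le\psi_a(\xi(q))-\tfrac12B(q,h^a).$$

*Proof.* Drop the index $a$, and let $t=\xi(q)$, $\hat t=\xi(\hat q)$ and $T=\xi(r)$. Put $\gamma(s)=\gamma_k$ on $(t_{k-1},t_k]$. Define $\Phi(T,\cdot)=u$ and, for $s\in[t_{k-1},t_k]$,

$$\Phi(s,z):=\gamma_k^{-1}\log\mathbb E\exp\big(\gamma_k\Phi(t_k,z+\sqrt{t_k-s}\,z_k)\big).$$

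Then $\Phi_s+\frac12(\Phi_{zz}+\gamma\Phi_z^2)=0$, and the first three $z$-derivatives of $\Phi$ are bounded.

Let $\mathsf B$ be a Brownian motion, and solve $dX_s=\gamma(s)y_s\,ds+d\mathsf B_s$ with $X_0=0$ and $y_s:=\Phi_z(s,X_s)$. By Itô's formula, $y$ is a bounded martingale with $y_T=u'(X_T)$, and

$$\psi(t)=\mathbb E\Big[u(X_T)-\frac12\int_0^T\gamma y^2\,ds\Big].$$

By Girsanov's theorem, the increments of $X$ between the times $t_k$ have the tilted law of the summands of $Z(t)$. Thus $p_k(t)=\mathbb Ey_{t_k}^2$.

Construct $\hat\gamma,\hat X,\hat y$ from $\hat t$, using the same Brownian motion. Concavity of $u$ gives

$$u(\hat X_T)\le u(X_T)+y_T\int_0^T(\hat\gamma\hat y-\gamma y)\,ds.$$

Taking expectations and using the martingale property, we obtain

$$
\begin{aligned}
\psi(\hat t)-\psi(t)&\le\mathbb E\int_0^T\Big(\hat\gamma\big(y\hat y-\tfrac12\hat y^2\big)-\tfrac12\gamma y^2\Big)ds\\
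&\le\frac12\int_0^T(\hat\gamma-\gamma)\,\mathbb Ey_s^2\,ds=-\frac1{2K}\sum_{l<K}\int_{t_l}^{\hat t_l}\mathbb Ey_s^2\,ds .
\end{aligned}
$$

Since $\mathbb Ey_s^2$ is nondecreasing, the last signed integral is at least $p_l(t)(\hat t_l-t_l)$. Since $\xi$ is convex, this is at least $h_l(\hat q_l-q_l)$. $\square$

**Lemma 4.** *Let $H$ be a system with $R(x,x)=r$, let $q$ be an overlap path, and let $D=D(H,q)$.*

*(a) For a new constraint $g$ of kind $a$,*

$$\big|\mathcal A(H+u_a(g))-\mathcal A(H)-\psi_a(\xi(q))\big|\le C\sqrt D.$$

*(b) Suppose $H$ is the sum of $\sum_iu_i(g_i)$ and the perturbation. Put*

$$Y:=\frac1n\sum_iu_i'(g_i(x^1))\,u_i'(g_i(x^2)),\qquad p_l:=\sum_a\alpha_ap_l^a(\xi(q)).$$

*Then $\langle(Y-p_l)^2\rangle_H\le\omega(D)+C/n$. Here $\omega$ is bounded, does not depend on $n$ or $K$, and tends to zero at zero.*

*Proof.* (a) Interpolate between $g$ and $Z(\xi(q))$. The first term of (8) vanishes because $q_K=r$. The second is at most $C\langle|R-q_l|\rangle$ in absolute value. Under the tilted law of $H$, the argument of $u_a$ is Gaussian with variance $\xi(r)$. Lemma 1 therefore bounds this term by $C\sqrt D$.

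(b) Fix constraints $i\ne j$, and let $H^-:=H-u_i(g_i)-u_j(g_j)$. Lemma 1 gives $D(H^-,q)\le C\sqrt D$. Let $f$ be either $u_i'(g_i)$ or $u_i'(g_i)u_j'(g_j)$. Place a new symmetric random sign $\epsilon$ at level $k$, and set

$$F(w):=\mathcal A(H+w\epsilon f)-\mathcal A(H).$$

Define $F^\circ$ in the same way after replacing $g_i$ and $g_j$ by independent copies of $Z(\xi(q))$. The interpolation in (a), starting from $H^-$, shows that $|F-F^\circ|\le CD^{1/4}$ on $[-1,1]$.

Both functions extend analytically to a strip $|\operatorname{Im}w|<c$, on which their imaginary parts are bounded by $1$. Indeed, if $|\operatorname{Im}\mathcal A_l|\le1$, then $e^{\gamma_l\mathcal A_l}$ lies in the convex sector $|\arg|\le\gamma_l<\pi/2$. Its mean is nonzero and lies in the same sector, so $|\operatorname{Im}\mathcal A_{l-1}|\le1$.

Analytic functions on the strip that vanish at $0$ and have imaginary part bounded by $2$ form a normal family. By the identity theorem, it follows that $|(F-F^\circ)''(0)|\le\omega_1(D)$, for a function $\omega_1$ with the properties stated for $\omega$.

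Put $m_l:=E(E_lf)^2$. By (6),

$$F''(0)=m_K-\frac1K\sum_{l=k}^{K-1}m_l .$$

The same holds for $F^\circ$, with $m_l^\circ=p_l^i$ or $m_l^\circ=p_l^ip_l^j$ according to the choice of $f$. Subtracting the case $k=K$ gives

$$\Big|\frac1K\sum_{l=k}^{K-1}(m_l-m_l^\circ)\Big|\le2\omega_1(D)\qquad\text{for all }k.$$

Now $m_l=E^{(l)}[f^1f^2]$. Summing over $i\neq j$ shows that $\langle Y^2-p_l^2\rangle_H=O(\omega_1(D)+1/n)$. Since $p_l$ is bounded and monotone, summation by parts gives the same bound for $\langle p_l(Y-p_l)\rangle_H$. Expanding $(Y-p_l)^2$ proves (b). $\square$

### 3.2 The contribution of the variables

Let $\chi(h,\lambda):=\mathcal A(\langle Z(h),\phi(x)\rangle+\lambda(x))$, where the configuration $x$ ranges over $\operatorname{supp}\mu$. For a block of $M\ge2$ coordinates, let

$$\Gamma(x):=\sum_{j\le M}\langle Z_j(h),\phi(x_j)\rangle,$$

where the $Z_j(h)$ are independent copies of $Z(h)$.

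**Lemma 5.** *Suppose $h_K\le C$, and let the configurations range over $S_M$. Then*

$$M\min_\lambda\chi(h,\lambda)-C\sqrt M\log M\le\mathcal A(\Gamma)\le M\min_\lambda\chi(h,\lambda),$$

*where the minimum is over $\int\lambda\,d\mu=0$ and the constant does not depend on $M$.*

*Proof.* For the upper bound, add $\sum_j\lambda(x_j)$, which vanishes on $S_M$. Then enlarge $S_M$ to $(\operatorname{supp}\mu)^M$.

For the lower bound, note that $\chi(h,\lambda)\ge\max\lambda$ and $\chi(h,0)\le C$. So a minimizer $\lambda$ exists and is bounded by a constant. By (6), the tilted law of $x$ at this minimizer is $\mu$.

For $x\in(\operatorname{supp}\mu)^M$, let $\pi x$ be a nearest point of $S_M$ in Hamming distance, and let $e(x)$ be this distance. With $\tilde\Gamma$ an independent copy of $\Gamma$, consider

$$H_s(x):=\sqrt s\,\tilde\Gamma(\pi x)+\sqrt{1-s}\,\Gamma(x)+\sum_j\lambda(x_j)-\big(L+C_1(1-s)\big)e(x).$$

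The covariances of the two fields differ by at most $C(e(x^1)+e(x^2))$. By (6) and (8), $\mathcal A(H_s)$ is therefore nondecreasing in $s$ if $C_1$ is a large enough constant.

Under the tilted law of $\Gamma+\sum_j\lambda(x_j)$, the coordinates are i.i.d. with law $\mu$, so $Ee(x)\le C\sqrt M$. Convexity gives

$$\mathcal A(H_1)\ge\mathcal A(H_0)\ge M\chi(h,\lambda)-C(L+C_1)\sqrt M.$$

On the other hand, $\sum_j\lambda(x_j)\le Ce(x)$. Summing over each fiber of $\pi$ gives

$$\mathcal A(H_1)\le\mathcal A(\Gamma)+M\log(1+Ce^{-L}),$$

where $\mathcal A(\Gamma)$ is taken over $S_M$. Choose $L=\log M$. $\square$

### 3.3 Matching bounds

Define

$$F_n:=\frac1n\mathbb E\log\sum_{x\in S_n}e^{\sum_iu_i(g_i(x))},\qquad Q(q):=\min_\lambda\chi(h,\lambda)+\sum_a\alpha_a\psi_a(\xi(q))-\tfrac12B(q,h),$$

with $h$ given by (3). Let $H^{[n]}$ be the sum of $\sum_iu_i(g_i)$ and the perturbation, on $S_n$.

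The logarithm in $F_n$ is a $C\sqrt n$-Lipschitz function of the Gaussian data. Since $\gamma_1=1/K$, Gaussian concentration gives

$$|\mathcal A(H^{[n]})/n-F_n|\le C/K.\tag{10}$$

**Proposition 1.** *For every overlap path $q$ with $K$ levels,*

$$\limsup_nF_n\le Q(q)+CK^{-1/2}.$$

*This also holds with the shifts $\sigma_iz_i$ of Theorem 2.*

*Proof.* Let $h^i$ be as in Lemma 3. Replace the terms $u_i(g_i)$, one at a time, by independent fields $\zeta_i$ with level-$l$ covariance $h_l^iR$.

At step $i$, let $H$ be the current system with neither $u_i(g_i)$ nor $\zeta_i$. Let $\hat q$ be its path, and put $D=D(H,\hat q)$. By (8) and Lemma 1,

$$\mathcal A(H+\zeta_i)-\mathcal A(H)=\tfrac12B(\hat q,h^i)+O(\sqrt D).$$

Lemmas 4(a) and 3 now give

$$\mathcal A(H+u_i(g_i))-\mathcal A(H+\zeta_i)\le\psi_i(\xi(q))-\tfrac12B(q,h^i)+C\sqrt D.$$

Sum over $i$, and average over $\eta$ using Lemma 2. The field $\sum_i\zeta_i$ has the form $\Gamma$, with path $\frac1n\sum_ih^i\to h$. The claim follows from (10) and the upper bound in Lemma 5.

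Place any shifts at level 1. In Lemma 4(a), the value $\psi_i=\Phi(0,0)$ is then replaced by $K\log\mathbb Ee^{\Phi(0,\sigma_iz_i)/K}$, where $\Phi$ is built from $\xi(\hat q)$ as in Lemma 3. The function $\Phi(0,\cdot)$ is Lipschitz. It is also concave, because Gaussian convolution preserves log-concavity. Bounding it by its tangent at zero shows that the new value is at most $\psi_i+C/K$. $\square$

**Proposition 2.** $\liminf_nF_n\ge\inf_{K,q}Q(q)$.

*Proof.* Fix $M$ with $S_M\neq\emptyset$. Call a quantity *negligible* if the $\eta$-average of its absolute value tends to zero when $n\to\infty$ and then $K\to\infty$. Let $q$ be the path of $H^{[n]}$, and define $h$ by (3). By Lemmas 2 and 4(b),

$$\big\langle(R-q_l)^2+(Y-p_l)^2\big\rangle\tag{11}$$

is negligible under $H^{[n]}$.

Restrict $H^{[n+M]}$ to pairs $(x,\tilde x)\in S_n\times S_M$, and delete the perturbation on $\tilde x$. Neither step increases $\mathcal A$; for the second, use convexity. Let $\tilde R$ be the overlap of the new block. The total overlap is

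$$R_+=\frac{nR+M\tilde R}{n+M}.$$

Consider the constraints present in both systems. We can represent them as $g_i^\circ+\zeta_i$ in $H^{[n]}$ and as $g_i^\circ+\zeta_i^+$ in $H^{[n+M]}$, with all these fields independent. Writing $R_\circ=nR/(n+M)$, the covariances of $g_i^\circ$, $\zeta_i$ and $\zeta_i^+$ are

$$\xi(R_\circ),\qquad \xi(R)-\xi(R_\circ),\qquad \xi(R_+)-\xi(R_\circ).$$

These kernels are positive semidefinite because $\xi$ has nonnegative coefficients. The last two are $O(M/n)$. Put

$$H_s:=\sum_iu_i\big(g_i^\circ+\sqrt s\,\zeta_i^++\sqrt{1-s}\,\zeta_i\big)+\sqrt{1-s}\,\Gamma(\tilde x)+(\text{perturbation on }x).$$

Then $H_0=H^{[n]}+\Gamma$.

We claim that (11) is negligible under $H_s$, uniformly in $s$, when $Y$ is evaluated at the interpolated arguments. Let $H^\circ$ be $H_s$ with $\zeta_i$, $\zeta_i^+$ and $\Gamma$ deleted, and condition on the variables of $H^\circ$. By Taylor's theorem, $H_s-H^\circ$ is a Gaussian of variance $O(M)$ plus a remainder bounded by $C\sum_i(\zeta_i^2+(\zeta_i^+)^2)$.

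Hence Lemma 1 applies for large $n$, with $L$ depending only on $M$. It transfers negligibility from $H_0$ to $H^\circ$, and from $H^\circ$ to $H_s$. Under $H^\circ$, changing $s$ changes $Y$ by $O(\sqrt{M/n})$ in $L^2$. This proves the claim.

We now apply (8). Its first term vanishes for the constraints, since both self-overlaps equal $r$. Also

$$n(\xi(R_+)-\xi(R))=M\xi'(R)(\tilde R-R)+O(M^2/n).$$

Therefore

$$\frac d{ds}\mathcal A(H_s)=-\frac M2\Big(\big\langle Y\xi'(R)(\tilde R-R)\big\rangle_{H_s}+rh_K-\langle h_l\tilde R\rangle_{H_s}\Big)+O(M^2/n).$$

By the claim, we may replace $Y\xi'(R)$ by $h_l$ and $R$ by $q_l$. The terms in $\tilde R$ cancel, which leaves $-\frac M2B(q,h)$ plus a negligible error.

It remains to add the $\alpha_aM+O(1)$ new constraints of each kind. We add them one at a time. Lemma 1 keeps $\langle(R_+-q_l)^2\rangle$ negligible, so by Lemma 4(a) each contributes $\psi_a(\xi(q))$ up to a negligible error.

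Since $\mathcal A(H_0)=\mathcal A(H^{[n]})+\mathcal A(\Gamma)$, Lemma 5 now gives

$$\mathcal A(H^{[n+M]})-\mathcal A(H^{[n]})\ge MQ(q)-C\sqrt M\log M-(\text{negligible}).$$

Bound $Q(q)$ below by its infimum, average over $\eta$, and telescope along each admissible residue class modulo $M$. In view of (10), it suffices to let $n\to\infty$, then $K\to\infty$, and then $M\to\infty$. $\square$

*Proof of Theorem 2.* Apply Propositions 1 and 2 to the functions $\beta u_a$, where $\beta$ is a positive integer, and divide by $\beta$. This turns the exponents $k/K$ into $\beta k/K$.

Replacing sums over configurations by maxima changes each of $F_n/\beta$ and $Q(q)/\beta$ by at most $\beta^{-1}\log|\operatorname{supp}\mu|$. After this replacement, $Q(q)/\beta$ becomes $\min_\lambda P(\mu,\theta)$ with exponents $\beta k/K$. Letting $\beta\to\infty$ in Proposition 2 gives the lower bound.

For the upper bound, fix $\theta$. By continuity we may assume that its exponents are rational. Take $\beta$ larger than all of them, and refine them to a grid $\{\beta k/K\}$ by inserting levels at which $q$ does not increase.

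This refinement does not increase $P$. Its only effect is to move part of the variance $h_1$ to a smaller exponent, and $\gamma^{-1}\log\mathbb Ee^{\gamma(\cdot)}$ is nondecreasing in $\gamma$. Let $K\to\infty$ and then $\beta\to\infty$ in Proposition 1.

Convergence in probability follows from Gaussian concentration. $\square$

## 4 Random QCQPs

We return to (1) and define the penalized objective

$$\mathcal L_\kappa(x):=-\frac{g_0(x)}{\sqrt n}-\frac\kappa n\sum_{i=1}^m\ell(g_i(x)-b).$$

The field $-\sqrt n\,g_0$ has the law of a sum of $n$ independent copies of $g_0$. Theorem 2 therefore gives

$$\max_{x\in S_n}\mathcal L_\kappa(x)\longrightarrow\inf_\theta P_\kappa(\mu,\theta).\tag{12}$$

It follows that $V_\kappa$ is nonincreasing in $\kappa$. It also follows that $v$ is nondecreasing in $\alpha$ and nonincreasing in $b$ and $\rho$.

Let $x^\circ$ be a point of $\Omega$ nearest to zero. We assume $|x^\circ|\le\rho$, since otherwise (1) is infeasible and $v=\infty$.

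### 4.1 Two uniform estimates

Gaussian matrices and three-tensors with sides $O(n)$ have operator norm $O(\sqrt n)$ with high probability. By (2), the map $\phi\mapsto(g_0,\dots,g_m)$ is then $C_\Lambda$-Lipschitz on $\{|\phi|\le\Lambda\sqrt n\}$. We call this the *Lipschitz estimate*.

Next, with high probability, every $x$ in the ball satisfies

$$\frac1n\sum_{i=1}^m\ell(g_i(x)-b)\ge c\,\frac{|\phi(x)|}{\sqrt n}-C.\tag{13}$$

This is trivial in (G), where $|\phi(x)|\le2\rho\sqrt n$.

In (D), let $J=\{j:|x_j|>L\}$, so that $|J|\le\rho^2n/L^2$. The part of $\phi(x)$ outside $J$ has norm at most $\rho\sqrt{(L^2+4)n}$. For a fixed unit vector $w$, we have $\sum_{i\ge1}\langle G_i,w\rangle_+\ge m/3$ except with probability $e^{-cm}$. If $L$ is a large constant, a net argument gives $\sum_{i\ge1}\langle G_i,w\rangle_+\ge m|w|/4$ simultaneously for all $w$ supported on at most $\rho^2n/L^2$ indices. Since $\ell(z)\ge z_+-1$, (13) follows.

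We record two consequences.

- With high probability, all feasible points satisfy $|\phi(x)|\le\Lambda\sqrt n$ for a constant $\Lambda$. They therefore have objective value $O(n)$.
- The limit in (12) is at most $C\sqrt r-\kappa(c\sqrt r-C)_+$. In particular, $v>-\infty$.

### 4.2 The lower bound

**Lemma 6.** *For every $\kappa>0$ and $\varepsilon>0$, we have $\mathrm{OPT}/n\ge-V_\kappa-\varepsilon$ with high probability.*

*Proof.* Let $\Omega_L=\Omega\cap[-L,L]$. We first show that the maximum of $\mathcal L_\kappa$ over the points of $\Omega_L^n$ in the ball is asymptotically at most $V_\kappa$, with or without Gaussian shifts in the constraints.

Round each coordinate to a fine finite subset of $\Omega_L$, without increasing its absolute value. Append fewer than $N$ coordinates equal to $x^\circ$, so that a large fixed integer $N$ divides the dimension. Round the frequencies down to multiples of $1/N$, and set the remaining coordinates to $x^\circ$. The result has one of finitely many admissible types. By the Lipschitz estimate, the change in $\mathcal L_\kappa$ can be made arbitrarily small. Theorem 2 now gives the claim.

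In (G), the data are rotation invariant. We may therefore choose a maximizer of $\mathcal L_\kappa$ over the ball whose direction is uniformly distributed. Clipping its coordinates to $[-L,L]$ moves it by $o_L(1)\sqrt n$ in root mean square, where $o_L(1)\to0$ as $L\to\infty$. The lemma follows from the Lipschitz estimate.

In (D), fix a set $J$ with $|J|\le\rho^2n/L^2$ and a vector $w$ supported on $J$ with $|w|\le\Lambda\sqrt n$. Form a new instance in two steps:

- replace the data columns indexed by $J$ with those of an independent copy of the data;
- add $\langle G_i,w\rangle/\sqrt n$, computed from the original data, to the $i$th constraint function.

Let $F(J,w)$ be its maximal penalized objective over the points $x'\in\Omega_L^n$ in the ball with $|\phi(x')|\le\Lambda\sqrt n$.

The shifts are i.i.d. Gaussians, independent of the new data. The mean of $F(J,w)$ depends only on $|w|/\sqrt n$ and is Lipschitz in this number. By the first paragraph and concentration, the mean is at most $V_\kappa+\varepsilon$ for large $n$, uniformly in $(J,w)$. Moreover,

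$$\operatorname{Prob}\big(F(J,w)>V_\kappa+2\varepsilon\big)\le e^{-cn},$$

with $c$ independent of $L$. There are only $e^{o_L(1)n}$ choices of $J$ and of a point $w$ in an $\varepsilon\sqrt n$-net. So, for large $L$, with high probability $F(J,w)\le V_\kappa+C_\kappa\varepsilon$ for all $(J,w)$.

Given a feasible $x$, take $J=\{j:|x_j|>L\}$, and let $w$ be the part of $\phi(x)$ on $J$. Obtain $x'$ from $x$ by setting the coordinates in $J$ to $x^\circ$. The new constraint values at $x'$ differ from the original values at $x$ by $O(\sqrt{|J|})$ in Euclidean norm.

The objective values differ by $o_L(1)n$, because every restriction of $G_0$ to $\rho^2n/L^2$ indices has norm $o_L(1)\sqrt n$. Hence $-g_0(x)/\sqrt n\le V_\kappa+C_\kappa\varepsilon+o_L(1)$. Since $\varepsilon$ is arbitrary, this proves the lemma. $\square$

### 4.3 The upper bound

The penalized problem gives points that violate the constraints slightly. We remove these violations using a small reserve of variables.

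**Lemma 7.** *Let $\alpha'>\alpha$, $b'<b$ and $\rho'<\rho$, and suppose $v':=v(\alpha',b',\rho')<\infty$. Then, for every $\varepsilon>0$, we have $\mathrm{OPT}/n\le v'+\varepsilon$ with high probability.*

*Proof.* Fix a small $\delta>0$.

*A nearly feasible point.* Use the primed parameters and a large $\kappa$. Choose an admissible type $\mu$ with $\inf_\theta P_\kappa(\mu,\theta)\ge-v'-\delta$. By Section 4.1, its self-overlap $r$ is bounded independently of $\kappa$ and $\delta$.

Choose $n'=(1-2\delta)n+O(1)$ with $S_{n'}\ne\emptyset$. Form the $n'$-variable instance (2) from the arrays of the first $n'$ variables. Add auxiliary constraints to reach $\lfloor\alpha'n'\rfloor\ge m$, and let $x^*$ maximize $\mathcal L_\kappa$ over $S_{n'}$. By (12), with high probability,

$$\frac{g_0(x^*)}{\sqrt{n'}}\le v'+2\delta,\qquad \frac1{n'}\sum_i\ell(g_i(x^*)-b')\le \frac C\kappa .$$

Let $x^{(i)}$ be a maximizer with constraint $i$ omitted, chosen independently of $g_i$. Comparing the two maximizations gives

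$$\ell(g_i(x^*)-b')\le\ell(g_i(x^{(i)})-b').$$

Since $g_i(x^{(i)})$ is Gaussian with variance $\xi(r)$, we get $\mathbb E(g_i(x^*)-b')_+^4\le C$.

For each $\tau>0$ there is $C_\tau$ with $z_+^2\le\tau+\tau z_+^4+C_\tau\ell(z)$. Taking $\tau$ small and then $\kappa$ large, we conclude that

$$\sum_i(g_i(x^*)-b')_+^2\le\delta^3n$$

with probability at least $1-\delta-o(1)$.

Now assign the first $n'$ variables of (1), using $x^*$ in (D) and $\sqrt{n/n'}\,x^*$ in (G). In (2), treat the features of unassigned variables as zero. The constraint values are then $\sqrt{n'/n}\,g_i(x^*)$ in (D) and $g_i(x^*)$ in (G). So, for some $b_0=b'+O(\delta)$, the violation vector $e_0:=((g_i-b_0)_+)_{1\le i\le m}$ satisfies $|e_0|\le\delta^{3/2}\sqrt n$.

*Repair.* Divide the remaining variables into blocks $1,\dots,T$ of sizes $\delta_tn$, where $\delta_t\asymp2^{-t}\delta$ and $\delta_T\asymp n^{-1/2}$. Put $b_t:=b_{t-1}+\delta_t^{1/4}$. Let $e_t$ be the violation vector relative to $b_t$ once block $t$ has been assigned.

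Fix distinct $x^+,x^-\in\Omega$, and let $2c_0:=|\phi(x^+)-\phi(x^-)|/\sqrt{2\pi}$. We maintain the bound $|e_{t-1}|\le c_0\delta_t\sqrt n$, which holds for $t=1$ when $\delta$ is small.

At stage $t$, let $y=e_{t-1}/|e_{t-1}|$, or any nonnegative unit vector if $e_{t-1}=0$. For each $j$ in the block, choose $x_j\in\{x^+,x^-\}$ to minimize $\langle\sum_iy_iG_{ij},\phi(x_j)\rangle$. Given the past, these minima are i.i.d. with mean $-2c_0$.

Except with probability $O(1/(\delta_tn))$, the increment of the linear part of (2) therefore has component at most $-c_0\delta_t\sqrt n\le-|e_{t-1}|$ along $y$. This component alone brings every constraint down to $b_{t-1}$ or below.

The rest of the increment consists of the linear part orthogonal to $y$ and the new quadratic terms. Given the past and our choices, it is a centered Gaussian vector with coordinate variances at most $C\delta_t$. The part of it exceeding $\delta_t^{1/4}$ has expected squared norm at most $Cn\exp(-c\delta_t^{-1/2})$.

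By Markov's inequality, the required bound on $e_t$ thus fails with probability at most

$$C\delta_t^{-2}\exp(-c\delta_t^{-1/2})+O(1/(\delta_tn)).$$

At the last stage, the probability that any coordinate of the Gaussian vector exceeds $\delta_T^{1/4}$ is at most $m\exp(-cn^{1/4})$. The sum of all failure probabilities tends to zero as $n\to\infty$ and then $\delta\to0$.

On success, all constraints hold with right-hand side $b_T=b'+O(\delta^{1/4})\le b$. Also $x^Tx\le(\rho'^2+C\delta)n\le\rho^2n$. The repair did not use the objective coefficients involving the reserved variables, so it changes the objective by $O(\sqrt n)$ in probability. The final objective is at most $(v'+O(\delta))n$, and $\delta$ is arbitrary. $\square$

*Proof of Theorem 1.* Monotonicity and $v>-\infty$ were shown above. A function that is monotone in each variable is continuous almost everywhere.

If $v<\infty$, let $\kappa\to\infty$ in Lemma 6. At a continuity point, Lemma 7 gives the matching bound as $(\alpha',b',\rho')\to(\alpha,b,\rho)$.

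If $v=\infty$, Lemma 6 shows that $\mathrm{OPT}/n\to\infty$ in probability. With high probability all feasible points have objective value $O(n)$, so there are none. $\square$

## 5 The Shor relaxation

**Proposition 3.** *In model (D), let $\Omega=\mathbb R$ and $b>0$. For all $\alpha,\rho>0$ there is $\delta>0$ such that $\mathrm{OPT}-\mathrm{SDP}\ge\delta n$ with high probability.*

*Proof.* The relaxation replaces each $\phi(x_j)$ by a point of $\Pi:=\{(X,2x):X\ge x^2\}$. For a standard Gaussian scalar $z'$, put

$$N(t):=\big(\alpha\,\mathbb E(tz'-b)_+^2\big)^{1/2}.$$

This function is increasing and strictly convex, is $o(t)$ at zero, and grows linearly. Let $z_0,z$ be independent standard Gaussian vectors in $\mathbb R^2$. Consider the convex problem

$$v_S:=\min\big\{\mathbb E\langle z_0,\Phi\rangle:\ \mathbb E\langle z,\Phi\rangle+N(\|\Phi\|_{L^2})\le0,\ \ \mathbb E\Phi_1\le\rho^2\big\}$$

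over square-integrable functions $\Phi(z_0,z)$ with values in $\Pi$.

The second constraint bounds $\mathbb E|\Phi|$. Truncating $z$ then gives $|\mathbb E\langle z,\Phi\rangle|\le C_\varepsilon+\varepsilon\|\Phi\|_{L^2}$. So the feasible set is bounded, and a minimizer $\Phi^*$ exists. For small $\varepsilon$, the point $\phi(-\varepsilon\operatorname{sign}(z_{0,2}+z_2))$ is strictly feasible and has negative value.

Hence $t_*:=\|\Phi^*\|_{L^2}>0$, and there are Lagrange multipliers $y_1,y_2\ge0$. We have $y_1>0$, since otherwise the Lagrangian is unbounded below. With $\vartheta:=y_1N'(t_*)/t_*$, the optimality condition says that $\Phi^*$ is the projection of

$$-\big(z_0+y_1z+(y_2,0)\big)/\vartheta$$

onto $\Pi$. In particular, $\Phi^*$ lies in the interior of $\Pi$ with positive probability.

Now let $\mathbf z\in\mathbb R^{2n}$ be a new standard Gaussian vector. For $\Phi\in\Pi^n$, put $t=|\Phi|/\sqrt n$ and

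$$\mathcal T(\Phi):=\langle\mathbf z,\Phi\rangle/n+N(t).$$

Enlarge $\Lambda$ so that $\Lambda>t_*$. Let $\mathcal S\subseteq\{t\le\Lambda\}$ be compact and depend only on $G_0$. Apply Gordon's inequality [7, 15] to $\sum_{i\ge1}w_i(\langle G_i,\Phi\rangle/\sqrt n-b)$, over $\Phi\in\mathcal S$ and unit vectors $w\ge0$. Together with the law of large numbers, it gives the following two statements, in which hypotheses and conclusions hold with high probability.

- If $\min_{\mathcal S}\mathcal T\ge\varepsilon$, then no point of $\mathcal S$ satisfies all $m$ constraints.
- If $\mathcal S$ is convex and $\min_{\mathcal S}\mathcal T\le-\varepsilon$, then some point of $\mathcal S$ does.

Mix $\Phi^*$ with a small proportion of the strictly feasible point, and evaluate the result at the pairs $(G_{0j},\mathbf z_j)$. The second statement, applied to a sublevel set of the objective within the relaxed ball, gives $\mathrm{SDP}/n\le v_S+o(1)$.

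For the original problem, put $\Phi^n_j:=\Phi^*(G_{0j},\mathbf z_j)$. Let $x$ lie in the ball, and suppose $\Phi=\phi(x)$ has $t\le\Lambda$. The projection inequality and the law of large numbers give, uniformly in $x$,

$$
\begin{aligned}
\frac{\langle G_0,\Phi\rangle}n+y_1\mathcal T(\Phi)\ge v_S&+y_1\big[N(t)-N(t_*)-N'(t_*)(t-t_*)\big]\\
&+\vartheta\Big[tt_*-\frac{\langle\Phi^n,\Phi\rangle}n\Big]-o(1).
\end{aligned}
$$

Both brackets are at least $-o(1)$, and both are small only if $|\Phi-\Phi^n|/\sqrt n$ is small. But every $\Phi_j$ lies on the boundary of $\Pi$, whereas a positive fraction of the $\Phi_j^n$ stay a fixed distance from it. So the right side exceeds $v_S+3\delta$ for some constant $\delta>0$.

The first statement now excludes feasible points with objective at most $(v_S+2\delta)n$. Therefore $\mathrm{OPT}-\mathrm{SDP}\ge\delta n$ with high probability. $\square$

**Remark.** Theorem 2 does not use the quadratic form of $\phi$. It applies to any separable problem with Gaussian coupling constraints and convex penalties of the stated smoothness, once the distribution of the coordinates is fixed. Theorem 1 makes no convergence claim at discontinuities of $v$, which include the boundary between feasible and infeasible parameters. Lemmas 6 and 7 still bound $\mathrm{OPT}/n$ there.
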